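# Scalar Controls for the Heat Equation with Time-Dependent Fourier Boundary Conditions: A Sharp Gevrey Threshold for Small-Time Null Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with the boundary condition $\partial_\nu y+b(x,t)y=f(t)1_\gamma(x)$. Here $\gamma$ is an open portion of the boundary and the control $f$ depends on time only. If $b$ does not depend on time, this system is never null controllable. We prove that every bounded coefficient that is analytic in time has an arbitrarily small smooth perturbation, supported in $\gamma$, for which the system is null controllable on every time interval. The perturbation can be taken Gevrey of any order $s>n/2$ in time, and this order is optimal. If $b$ is Gevrey of order $1\le s<n/2$ in time, finitely many scalar boundary controls never give null controllability. If $s=n/2$, they do not give it in short time.

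## 1 Introduction

The heat equation can be driven to zero, in any time, from any open part of its domain or of its boundary [9, 13]. The controls that do this are arbitrary functions of space and time. A device with a fixed shape and an adjustable intensity is a much weaker actuator, and the classical theory says that it is not enough in dimension two or higher. We show that a time-dependent Fourier coefficient can change this conclusion.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with boundary $\Gamma$ of class $C^\infty$. Let $\gamma\subset\Gamma$ be open and nonempty, and let $b\in L^\infty(\Gamma\times\mathbb R)$. All coefficients and solutions are real. On a bounded interval $(T_0,T_1)$ consider

$$
\begin{cases}
y_t-\Delta y=0&\text{in }\Omega\times(T_0,T_1),\\
\partial_\nu y+b(x,t)y=f(t)1_\gamma(x)&\text{on }\Gamma\times(T_0,T_1),\\
y(T_0)=y_0&\text{in }\Omega,
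\end{cases}\tag{1}
$$

together with the adjoint equation

$$
-\varphi_t-\Delta\varphi=0\ \text{ in }\Omega\times(T_0,T_1),\qquad \partial_\nu\varphi+b\varphi=0\ \text{ on }\Gamma\times(T_0,T_1),\qquad \varphi(T_1)\in L^2(\Omega).\tag{2}
$$

**Definition 1.** System (1) is *null controllable on* $(T_0,T_1)$ if for every $y_0\in L^2(\Omega)$ there is $f\in L^2(T_0,T_1)$ such that $y(T_1)=0$.

Time-dependent Fourier coefficients were treated in [8] with interior controls. Villa [19] considers them with a boundary flux $f(x,t)1_\gamma$. In those works $b$ is a lower order term that the Carleman inequality absorbs. The setting of [19] suggests the opposite question: *can the time dependence of $b$ do the work of the space dependence of $f$?*

For time-independent $b$, the system is a moment problem for the exponentials $e^{-\lambda_kt}$. This problem can be solved in one dimension [7]. For $n\ge2$, Weyl's law gives $\sum_{\lambda_k>0}1/\lambda_k=\infty$, and the Müntz obstruction rules out null controllability by any finite number of scalar controls [2, Chapter IV]. For a spatially uniform Dirichlet control, approximate controllability holds on generic domains [4], while steady-state controllability generically fails [6].

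The closest positive results known to us move the actuator or the sensor. Khapalov [11] obtained observability from a point sensor on a suitably chosen curve, and Castro and Zuazua [5] studied control from oscillating manifolds. In (1) the actuator is fixed. The idea that feedback can reduce several inputs to one goes back, in finite dimension, to Heymann [10].

The physical reading of (1) is as follows.

1. The coefficient $b$ measures the heat exchange with a surrounding fluid. It varies in time when the flow of that fluid varies.
2. The control is a heating and cooling plate on $\gamma$ with a single power setting. The dual measurement is the mean temperature of the plate.

### 1.1 Main results

For $s\ge1$, let $\mathcal G^s$ be the set of $b\in C^\infty(\mathbb R;L^\infty(\Gamma))$ for which there is $R>0$ such that

$$
\|\partial_t^mb(t)\|_{L^\infty(\Gamma)}\le R^{m+1}m!^s\qquad\text{for all }m\ge0\tag{3}
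$$

and all $t\in\mathbb R$. Perturbations are measured in the stronger norms

$$
[\beta]_{s,k}=\sup_{m\ge0,\ t\in\mathbb R}\ \frac{k^m}{m!^s}\,\|\partial_t^m\beta(t)\|_{C^k(\Gamma)},\qquad k=1,2,\dots
$$

The first theorem is an observability inequality with a scalar output. The second one gives the threshold for the control problem.

**Theorem 1.** *Let $s>n/2$, $k\ge1$ and $\varepsilon>0$. Let $b_0:\mathbb R\to L^\infty(\Gamma)$ be bounded and real analytic, for instance independent of time. There is $\beta\in C^\infty(\Gamma\times\mathbb R)$, supported in $\gamma\times\mathbb R$, with $[\beta]_{s,k}\le\varepsilon$ and the following property. For every $T_0<T_1$ there is a constant $C$ such that all solutions of (2) with $b=b_0+\beta$ satisfy*

$$
\|\varphi(T_0)\|_{L^2(\Omega)}^2\le C\int_{T_0}^{T_1}\Big|\int_\gamma\varphi\,d\sigma\Big|^2dt.\tag{4}
$$

**Theorem 2.** *(i) For the coefficient $b_0+\beta$ of Theorem 1, system (1) is null controllable on every interval.*

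*Now let $b\in\mathcal G^s$ and $\theta_1,\dots,\theta_q\in L^2(\Gamma)$. Replace $f(t)1_\gamma$ in (1) by $\sum_{i=1}^qf_i(t)\theta_i(x)$, with controls $f_i\in L^2(T_0,T_1)$.*

*(ii) If $1\le s<n/2$, the system is not null controllable on any interval.*

*(iii) If $s=n/2$, there is $T_*>0$ such that the system is not null controllable on any interval of length at most $T_*$.*

**Corollary 1.** *Let $s\ge1$. The class $\mathcal G^s$ contains a coefficient for which (1) is null controllable on $(0,T)$ for every $T>0$ if and only if $s>n/2$.*

The threshold is analyticity in the plane and Gevrey order $3/2$ in space. It comes from a count that both proofs make precise. Up to an error $e^{-\Lambda}$, about $\Lambda^{n/2}$ directions of the initial datum survive the diffusion. Up to the same error, a scalar signal of Gevrey order $s$ carries about $\Lambda^s$ numbers.

Section 2 proves Theorem 1. We modulate $b$ by random trigonometric polynomials and combine a small ball estimate with a net argument, as is done for the least singular value of a random matrix [16]. The resulting estimates are summed as in the Lebeau–Robbiano method [13, 15]. Section 3 proves Theorem 2. Its negative part compares dimensions, in the spirit of instability proofs for inverse problems [12].

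## 2 Preliminary

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Reversing time turns (2) into a forward equation and replaces $b(x,t)$ by $b(x,-t)$. Our hypotheses are invariant under this change. We therefore work with weak solutions of

$$
p_t-\Delta p=0,\qquad \partial_\nu p+bp=F,\qquad p(0)=u,\tag{5}
$$

and with the output $\mathcal Op(t)=\int_\gamma p(x,t)\,d\sigma$. Unless a flux is mentioned, $F=0$.

Put $\|p\|_X=\sup_t\|p(t)\|+\|p\|_{L^2(0,T;H^1(\Omega))}$. For $T\le1$, the energy estimate and the trace theorem give

$$
\|\mathcal Op\|_{L^2(0,T)}+\|p\|_X\le C\big(\|u\|+\|F\|_{L^2(\Gamma\times(0,T))}\big),\tag{6}
$$

where $C$ depends only on $\Omega$ and on a bound for $|b|$.

Let $|\beta|\le1$, and let $p^\beta$ be the solution with coefficient $b+\beta$ and the same datum as $p$. Let $z^\beta$ be the solution with coefficient $b$, datum zero and flux $-\beta p$. Applying (6) twice,

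$$
\|p^\beta-p\|_X\le C\|\beta\|_\infty\|u\|,\qquad \|p^\beta-p-z^\beta\|_X\le C\|\beta\|_\infty^2\|u\|.\tag{7}
$$

We need observability from the full trace. Estimates of this kind are the subject of [19]. We deduce the form that we use from [8].

**Proposition 1.** *Let $\gamma_0\subset\Gamma$ be open and nonempty, and let $|b|\le R$. There is $C=C(\Omega,\gamma_0,R)$ such that*

$$
\|p(T)\|\le e^{C/T}\|p\|_{L^2(\gamma_0\times(0,T))}\qquad\text{for }0<T\le1.
$$

*Proof.* By [8], the heat equation with a bounded Fourier coefficient is null controllable from any interior open set, with cost at most $e^{C/T}$ for $T\le1$.

Enlarge $\Omega$ to a smooth domain $\tilde\Omega$ by pushing outward a small piece $\gamma'\Subset\gamma_0$. Keep the coefficient on $\Gamma\setminus\gamma_0$ and set it to zero on the rest of $\partial\tilde\Omega$. Given $y_0$, let it evolve freely in $\Omega$ up to a time $t_0<T/2$ at which its $H^1$ norm is at most $CT^{-1/2}\|y_0\|$. Extend this state to $H^1(\tilde\Omega)$ and drive it to zero from a ball in $\tilde\Omega\setminus\overline\Omega$.

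Near $\overline{\gamma'}$ the controlled solution satisfies a homogeneous Neumann condition on $\partial\tilde\Omega$. Hence it is locally in $L^2(t_0,T;H^2)$, with norm at most $e^{C/T}\|y_0\|$. Its restriction to $\Omega$ thus has a flux $\partial_\nu y+by$ that is supported in $\gamma_0$ and has $L^2$ norm at most $e^{C/T}\|y_0\|$. The inequality follows by duality. ∎

**Proposition 2** ([18]; see also [1]). *For every $A>0$ there are $C>0$ and $\vartheta\in(0,1)$ with the following property. Let $I$ be an interval of length $\delta$, and suppose that $|h^{(m)}|\le H(A/\delta)^mm!$ on $I$ for all $m\ge0$. Then every measurable $E\subset I$ with $|E|\ge\delta/2$ satisfies*

$$
\|h\|_{L^\infty(I)}\le CH^{1-\vartheta}\|h\|_{L^\infty(E)}^{\vartheta}.
$$

The next lemma collects three estimates of classical type [14, 3, 17]. We prove them in the Appendix, since the dependence on $T$ matters.

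**Lemma 1.** *Let $0<T\le\bar T$. The following hold with constants that depend only on $\Omega$, $R$ and $\bar T$.*

*(a) If (3) holds on $[0,T]$, then $\|t^m\partial_t^mp\|_{L^2(0,T;H^1(\Omega))}\le K^{m+1}m!^s\|u\|$ for all $m\ge0$.*

*(b) Let $|b|,|b_t|\le R$ and $\lambda\ge1$. If $u\in H_0^1(\Omega)$ and $\|\nabla u\|^2\le\lambda\|u\|^2$, then $\|p(T)\|\ge e^{-C\lambda T}\|u\|$.*

*(c) Let $|b|\le R$, $T\le1$ and $\Lambda\ge1$. The operator $u\mapsto p(T)$ on $L^2(\Omega)$ is within distance $e^{-\Lambda}$ of an operator of rank at most $C(\Lambda/T)^{n/2}$.*

### 2.1 Proof of Theorem 1

Fix nonempty open sets $\gamma_0\Subset\gamma_1\Subset\gamma_2\Subset\gamma$. We first show that the output detects a flux $g(t)\psi(x)$ with $\psi\ge0$, however concentrated $\psi$ is.

**Lemma 2.** *Let $|b|\le R$. There are $c_0,\delta_0,C>0$, depending only on $R$ and the geometry, such that the following holds for $\delta\le\delta_0$. Let $z$ solve (5) with datum zero and a flux $F\in L^2$ that vanishes outside $\gamma_1\times[0,2\delta]$. Then*

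$$
\|\mathcal Oz\|_{L^2(0,4\delta)}\le C\int_\Gamma\|F(x,\cdot)\|_{L^2}\,d\sigma.\tag{8}
$$

*Suppose moreover that $F=g(t)\psi(x)$, where $g\in C^\infty(\mathbb R)$ is supported in $[0,2\delta]$, $\psi\ge0$ and $\int_\Gamma\psi\,d\sigma=1$. Then, for every $m\ge0$,*

$$
\|g\|_{L^2}\le e^{3/\delta}\Big(\|\mathcal Oz\|_{L^2(0,4\delta)}+e^{-c_0m/\delta}\|g^{(m)}\|_{L^2}\Big).\tag{9}
$$

*Proof.* Extend $b$ by zero for $t>4\delta$. For $\mu$ large write $|g|_\mu=\|e^{-\mu t}g\|_{L^2(0,\infty)}$, and set

$$
w=e^{-\mu t}z,\qquad Z(x)=|z(x,\cdot)|_\mu,\qquad \mathcal F_\mu=\int_\Gamma|F(x,\cdot)|_\mu\,d\sigma.
$$

Then $w\in L^2(0,\infty;H^1(\Omega))$ and $Z\in H^1(\Omega)$.

**Step 1: $Z$ is a subsolution.** Let $\phi\ge0$ be smooth on $\overline\Omega$, and let $Z_\epsilon=(Z^2+\epsilon^2)^{1/2}$. Test $w_t+\mu w-\Delta w=0$ with $w\phi/Z_\epsilon$, which belongs to $L^2(0,\infty;H^1(\Omega))$.

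The time derivative contributes zero, because $\phi/Z_\epsilon$ does not depend on $t$. Since $Z_\epsilon\nabla Z_\epsilon=\int w\nabla w\,dt$, the Cauchy–Schwarz inequality gives

$$
\int_0^\infty\nabla w\cdot\nabla\frac{w\phi}{Z_\epsilon}\,dt=\frac{\phi}{Z_\epsilon}\Big(\int_0^\infty|\nabla w|^2dt-|\nabla Z_\epsilon|^2\Big)+\nabla Z_\epsilon\cdot\nabla\phi\ \ge\ \nabla Z_\epsilon\cdot\nabla\phi.
$$

Integrating by parts and letting $\epsilon\to0$, we obtain

$$
\int_\Omega Z(\mu-\Delta)\phi\,dx+\int_\Gamma Z(\partial_\nu\phi-R\phi)\,d\sigma\le\int_\Gamma|F(x,\cdot)|_\mu\,\phi\,d\sigma.\tag{10}
$$

Choose $c_0\in(0,1]$ and $\eta\in C^\infty(\overline\Omega)$ such that

- $|\nabla\eta|\le1/2$ in $\Omega$;
- $\eta\ge0$ and $\partial_\nu\eta=c_0$ on $\Gamma$;
- $\eta=0$ on $\gamma_1$ and $\eta=c_0$ on $\Gamma\setminus\gamma_2$.

For $\phi=e^{\sqrt\mu\,\eta}$ and large $\mu$, we have $(\mu-\Delta)\phi\ge0$ and $\partial_\nu\phi-R\phi\ge\frac12c_0\sqrt\mu\,\phi$. Using (10) first with this function and then with $\phi=1$, we get, for all $\mu\ge\mu_*$,

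$$
\int_\Omega Z\,dx+\int_\Gamma Z\,d\sigma\le C\mu^{-1/2}\mathcal F_\mu,\qquad \int_{\Gamma\setminus\gamma_2}Z\,d\sigma\le e^{-c_0\sqrt\mu}\,\mathcal F_\mu.\tag{11}
$$

Minkowski's inequality gives $|\mathcal Oz|_\mu\le\int_\Gamma Z\,d\sigma$. Taking $\mu=\mu_*$ proves (8).

**Step 2: a boundary layer test function.** Now $\mathcal F_\mu=|g|_\mu$. Let $d$ be the distance to $\Gamma$. Choose $\alpha\in C^\infty(\overline\Omega)$, supported in a collar where $d$ is smooth, whose trace lies in $[0,1]$, equals $1$ on $\gamma_2$ and vanishes outside $\gamma$. By solving an ODE along the normals, we can also require

$$
2\nabla\alpha\cdot\nabla d+\alpha\Delta d=0\qquad\text{near }\Gamma.
$$

For $\zeta=\mu+i\tau$, the function $W=\alpha e^{-\sqrt\zeta\,d}$ then satisfies $|(\zeta-\Delta)W|\le C$, uniformly in $\zeta$. On $\Gamma$ it satisfies $\partial_\nu W=\sqrt\zeta\,\alpha+\partial_\nu\alpha$.

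Denote the Laplace transform at $\zeta$ by a hat. Testing the transformed equation with $W$ gives

$$
\hat g=\sqrt\zeta\,\Big(\widehat{\mathcal Oz}+\int_\Gamma(\alpha-1_\gamma)\hat z\,d\sigma\Big)+\int_\Gamma\big(\hat z\,\partial_\nu\alpha+\alpha\,\widehat{bz}\big)\,d\sigma+\int_\Omega\hat z\,(\zeta-\Delta)W\,dx.
$$

Note that $\alpha-1_\gamma$ vanishes on $\gamma_2$. Take the $L^2$ norm over $|\tau|\le B$, and use Minkowski's inequality, Plancherel's theorem and (11). For $|\tau|>B$ use instead $\widehat{g^{(m)}}=\zeta^m\hat g$. The result is

$$
|g|_\mu\le(\mu+B)^{1/2}\big(|\mathcal Oz|_\mu+e^{-c_0\sqrt\mu}|g|_\mu\big)+C\mu^{-1/2}|g|_\mu+B^{-m}\|g^{(m)}\|_{L^2}.
$$

Choose $\mu=\delta^{-2}$ and $B=e^{c_0/\delta}$. By (11) with $\mu/2$ in place of $\mu$, the times $t>4\delta$ contribute to $|\mathcal Oz|_\mu$ at most

$$
e^{-2\mu\delta}|\mathcal Oz|_{\mu/2}\le e^{-2\mu\delta}|g|_{\mu/2}\le e^{-1/\delta}|g|_\mu.
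$$

For small $\delta$ we have $(\mu+B)^{1/2}\le2e^{c_0/(2\delta)}$, so every multiple of $|g|_\mu$ on the right can be absorbed. Since $|g|_\mu\ge e^{-2/\delta}\|g\|_{L^2}$, we obtain (9). ∎

We now construct the perturbation on one short block of time. Fix $s>n/2\ge1$ and $s_0\in(1,s)$. Fix an integer $P\ge2$ such that

$$
P\Big(1-\frac n{2s}\Big)>\frac{n+2}{s},\qquad P>\frac2{s-s_0}.\tag{12}
$$

For a large integer $j$ put

$$
\delta=\delta_j=j^{-2},\qquad L=L_j=j^P,\qquad \Lambda=\Lambda_j=j^{P+1/2}.
$$

Thus $1/\delta\le L=o(\Lambda)$ as $j\to\infty$.

**Lemma 3.** *For every $R$ there is $j_0$ with the following property. Let $j\ge j_0$, and suppose that $\|\partial_t^mb(t)\|_\infty\le R^{m+1}m!$ for all $m\ge0$ and $t\in[0,4\delta]$. Then there is a smooth $\beta$, supported in $\gamma_1\times[\delta,2\delta]$ and analytic in $t$ for $t\ne\delta,2\delta$, such that:*

*(a) for every $k$, the norm $[\beta]_{s,k}$ is finite, and it is at most $e^{-\Lambda}$ if $j\ge j_1(k,R)$;*

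*(b) whenever $\|\beta'\|_\infty\le e^{-8\Lambda}$, every solution $\tilde p$ with coefficient $b+\beta+\beta'$ satisfies*

$$
\|\tilde p(4\delta)\|\le e^{7\Lambda}\|\mathcal O\tilde p\|_{L^2(\delta,4\delta)}+e^{-L/2}\|\tilde p(0)\|.\tag{13}
$$

*Proof.* Constants may change from line to line, but they do not depend on $j$ or on the solution. Throughout, $j$ is large and $I=[\delta,2\delta]$.

**Step 1: a random family.** By Lemma 1(c), the map $u\mapsto p(\delta)$ is within $e^{-9\Lambda}$ of an operator of rank at most $N$, where $1\le N\le C(\Lambda/\delta)^{n/2}$. Let $M$ be the least odd integer with $M\ge88N$.

Let $\mathcal T$ be the $M$-dimensional space of real trigonometric polynomials of period $\delta$ and degree at most $(M-1)/2$. Give it the norm $|\xi|^2=\delta^{-1}\int_I\xi^2dt$. Every orthonormal basis $(e_i)$ of $\mathcal T$ satisfies $\sum_ie_i(t)^2=M$.

Let $\chi_0(t)=\exp\big(-(t(1-t))^{-1/(s_0-1)}\big)$ on $(0,1)$, extended by zero. This function is Gevrey of order $s_0$. Put $\chi(t)=\chi_0(t/\delta-1)$. By Leibniz' rule,

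$$
|(\chi\xi)^{(m)}|\le\sqrt M\,\big(C(M+m^{s_0})/\delta\big)^m|\xi|,\qquad \xi\in\mathcal T.\tag{14}
$$

Put $r=\exp(-j^{1/4}L)$. Choose at most $Cr^{1-n}$ smooth functions $\psi_l\ge0$ on $\Gamma$, supported in $\gamma_1$, with

$$
\int_\Gamma\psi_l\,d\sigma=1,\qquad \|\psi_l\|_{C^k}\le C_kr^{1-n-k}\quad(k\ge0).
$$

We choose them so that every ball $B(x_0,2r)$ with $x_0\in\gamma_0$ contains the support of one of them. Define

$$
\beta(x,t)=e^{-4\Lambda}\chi(t)\sum_l\xi_l(t)\psi_l(x),
$$

where the $\xi_l$ are independent and uniformly distributed in the unit ball of $\mathcal T$.

Every such $\beta$ satisfies (a). Indeed, $\log(1/r)=o(\Lambda)$. Combining (14) with $m^m\le e^mm!$ and $\sup_mx^m/m!^a\le\exp(ax^{1/a})$, we get

$$
[\beta]_{s,k}\le\exp\Big(-4\Lambda+o(\Lambda)+C_k(M/\delta)^{1/s}+C_k\delta^{-1/(s-s_0)}\Big).
$$

We have $(M/\delta)^{1/s}\le C\Lambda^{n/(2s)}j^{(n+2)/s}$. By (12), the last two terms in the exponent are $o(\Lambda)$. This proves (a), and also

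$$
\|\beta\|_\infty\le e^{-4\Lambda+o(\Lambda)}.\tag{15}
$$

**Step 2: a good boundary point.** Let $\mathcal S$ be the set of solutions $p$ with coefficient $b$ such that $\|p(0)\|\le1$ and $\|p(2\delta)\|\ge e^{-L}$. Fix $p\in\mathcal S$. Proposition 1, applied on $I$, gives

$$
\|p\|_{L^2(\gamma_0\times I)}\ge e^{-CL}.
$$

With $K$ from Lemma 1(a), define for $x\in\Gamma$

$$
\mathcal N(x)^2=\sum_{m\ge0}\frac{\delta^{2m}\|\partial_t^mp(x,\cdot)\|_{L^2(I)}^2}{(2K)^{2m}m!^2}+\int_\Gamma\frac{\|p(x,\cdot)-p(x',\cdot)\|^2_{L^2(I)}}{|x-x'|^n}\,d\sigma(x').
$$

Lemma 1(a) with $s=1$ and the trace theorem into $H^{1/2}(\Gamma)$ give $\int_\Gamma\mathcal N^2d\sigma\le C$. Comparing the two integrals over $\gamma_0$, we find $x_0\in\gamma_0$ with $\mathcal N(x_0)<\infty$ and

$$
\varrho:=\|p(x_0,\cdot)\|_{L^2(I)}\ge e^{-CL}\big(1+\mathcal N(x_0)\big).\tag{16}
$$

Put $h=p(x_0,\cdot)/\varrho$. Then $\|h\|_{L^\infty(I)}\ge1$. By (16) and the Sobolev inequality on $I$,

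$$
|h^{(m)}|\le e^{CL}(C/\delta)^mm!\qquad\text{on }I.\tag{17}
$$

By Proposition 2, $|h|\ge e^{-CL}$ on at least half of $I$, for a suitable $C$. Also, $\chi$ is bounded below by a positive constant on the middle three quarters of $I$. Hence $|\chi h|\ge e^{-CL}$ on a set $E\subset I$ with $|E|\ge\delta/4$.

The quadratic form $\xi\mapsto\delta^{-1}\int_E\xi^2dt$ on $\mathcal T$ has eigenvalues in $[0,1]$ and trace $M|E|/\delta\ge M/4$. So at least $M/8$ of its eigenvalues are at least $1/8$. On the span $\mathcal T'$ of the corresponding eigenvectors,

$$
\|\chi h\xi\|_{L^2}\ge e^{-CL}|\xi|,\qquad \dim\mathcal T'\ge M/8.\tag{18}
$$

**Step 3: the first order response.** Choose $l$ such that $\psi_l$ is supported in $B(x_0,2r)$. For $\xi\in\mathcal T$, let $V\xi\in L^2(\delta,4\delta)$ be the output of the solution with coefficient $b$, datum zero and flux $\chi\xi\psi_lp$. This solution vanishes for $t\le\delta$. We claim that

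$$
\|V\xi\|_{L^2(\delta,4\delta)}\ge e^{-CL}|\xi|\qquad\text{for }\xi\in\mathcal T'.\tag{19}
$$

With $g=\chi h\xi$, split the flux as

$$
\chi\xi\psi_lp=\varrho\,g\,\psi_l+\chi\xi\psi_l\big(p-p(x_0,\cdot)\big).
$$

For the first term we use (9) with $m=L$. The numbers $M$, $L$ and $1/\delta$ are bounded by powers of $j$. Hence (14) and (17) give $\|g^{(L)}\|_{L^2}\le j^{CL}|\xi|$. The last term in (9) is therefore at most $e^{-c_0j^2L}j^{CL}|\xi|$, which is negligible compared with (18). So the first term produces an output of norm at least $\varrho e^{-CL}|\xi|$.

For the second term we use (8). By the Cauchy–Schwarz inequality and $\psi_l\le Cr^{1-n}$, its output has norm at most

$$
C\sqrt M\,|\xi|\Big(\int_\Gamma\psi_l(x')\|p(x',\cdot)-p(x_0,\cdot)\|_{L^2(I)}^2\,d\sigma(x')\Big)^{1/2}\le C\sqrt{Mr}\,\mathcal N(x_0)|\xi|\le\varrho\,e^{CL}\sqrt r\,|\xi|.
$$

This is negligible, since $\sqrt r=\exp(-j^{1/4}L/2)$. Finally $\varrho\ge e^{-CL}$ by (16), and (19) follows.

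**Step 4: a small ball estimate.** With $z^\beta$ as in (7), we have

$$
\mathcal O(p+z^\beta)=Y-e^{-4\Lambda}V\xi_l\qquad\text{on }(\delta,4\delta),
$$

where $Y$ does not depend on $\xi_l$. Fix the other polynomials, and fix the component of $\xi_l$ orthogonal to $\mathcal T'$. By (19), the components in $\mathcal T'$ for which this output has norm at most $e^{-6\Lambda}$ lie in a ball of radius $2e^{-2\Lambda+CL}$.

The unit ball of $\mathcal T$ contains the product of the balls of radius $2^{-1/2}$ in $\mathcal T'$ and in its orthogonal complement. Comparing volumes gives

$$
\mathbb P\Big(\|\mathcal O(p+z^\beta)\|_{L^2(\delta,4\delta)}\le e^{-6\Lambda}\Big)\le2^{M/2}\big(2e^{-2\Lambda+CL}\big)^{M/8}\le e^{-\Lambda M/8}\le e^{-11\Lambda N}.\tag{20}
$$

**Step 5: all solutions at once.** By the choice of $N$, the set $\{p(\delta):p\in\mathcal S\}$ is covered by at most $(Ce^{9\Lambda})^N\le e^{10\Lambda N}$ balls of radius $2e^{-9\Lambda}$. Thus there is a family of at most $e^{10\Lambda N}$ solutions $p_i\in\mathcal S$ such that every $p\in\mathcal S$ satisfies

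$$
\|p(\delta)-p_i(\delta)\|\le e^{-8\Lambda}\qquad\text{for some }i.
$$

With probability at least $1-e^{-\Lambda N}$, the event in (20) occurs for none of the $p_i$. Fix such a $\beta$.

Let $\tilde p$ be as in (b), with $\|\tilde p(0)\|=1$. Let $p$ be the solution with coefficient $b$ and the same datum. There are two cases.

If $p\notin\mathcal S$, then (6), (7) and (15) give

$$
\|\tilde p(4\delta)\|\le Ce^{-L}+C\|\beta+\beta'\|_\infty\le e^{-L/2}.
$$

If $p\in\mathcal S$, choose $p_i$ as above. Since $\beta$ vanishes for $t\le\delta$, we have $p^\beta(\delta)-p_i^\beta(\delta)=p(\delta)-p_i(\delta)$. Compare $\tilde p$ with $p^\beta$, then $p^\beta$ with $p_i^\beta$, and then $p_i^\beta$ with its first order approximation. By (6), (7) and (15),

$$
\|\mathcal O\tilde p\|_{L^2(\delta,4\delta)}\ge e^{-6\Lambda}-Ce^{-8\Lambda}-C\|\beta\|_\infty^2\ge\tfrac12e^{-6\Lambda}.
$$

Hence $\|\tilde p(4\delta)\|\le C\le e^{7\Lambda}\|\mathcal O\tilde p\|_{L^2(\delta,4\delta)}$. In both cases (13) holds. ∎

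**Proof of Theorem 1.**

**Step 1: one interval.** Suppose that $b$ is analytic in time near a compact interval $J$ of positive length, with left endpoint $t_*$. Put

$$
t_j=t_*+4\sum_{i\ge j}\delta_i.
$$

Take $j_*$ large, so that in particular $t_{j_*}\in J$. For each $j\ge j_*$, apply Lemma 3 on the block $[t_{j+1},t_j]$, which has length $4\delta_j$. We call the sum of these perturbations a *train* in $J$, and we call $e^{-8\Lambda_j}$ the *tolerance* of the $j$-th block.

By Lemma 3(a), all the norms $[\,\cdot\,]_{s,k}$ of the train are finite. Any given one of them is as small as we wish if $j_*$ is large. The train is analytic in time outside a closed countable set that contains $t_*$.

Consider any coefficient that differs from $b$ plus the train by at most the tolerance on each block. Its solutions satisfy

$$
\|p(t_j)\|\le e^{7\Lambda_j}\|\mathcal Op\|_{L^2(J)}+e^{-L_j/2}\|p(t_{j+1})\|,\qquad j\ge j_*.
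$$

We iterate this inequality. Since $\|p(t)\|$ is bounded on $J$, the remainder tends to zero, and

$$
\|p(t_{j_*})\|\le\|\mathcal Op\|_{L^2(J)}\sum_{j\ge j_*}\exp\Big(7j^{P+1/2}-\frac12\sum_{j_*\le i<j}i^P\Big).\tag{21}
$$

The series converges, because the inner sum grows like $j^{P+1}$.

**Step 2: every interval.** Let $I_1,I_2,\dots$ be the open intervals with rational endpoints. We construct trains $\beta^1,\beta^2,\dots$ by induction.

The coefficient $b_{i-1}=b_0+\beta^1+\dots+\beta^{i-1}$ is analytic in time outside a closed countable set $D_{i-1}$. We include in $D_{i-1}$ the accumulation points of the earlier trains. Choose a compact interval $J_i\subset I_i\setminus D_{i-1}$ of positive length. It meets only finitely many earlier blocks. Let $\varepsilon_i>0$ be the minimum of $\varepsilon$ and of their tolerances. By Step 1, there is a train $\beta^i$ for $b_{i-1}$ in $J_i$ with

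$$
[\beta^i]_{s,k+i}\le2^{-i}\varepsilon_i.
$$

The series $\beta=\sum_i\beta^i$ converges in each of the norms $[\,\cdot\,]_{s,k'}$. So $\beta$ is smooth, it is supported in $\overline{\gamma_1}\times\mathbb R$, and $[\beta]_{s,k}\le\varepsilon$.

On each block, the later trains add up to at most the tolerance. Therefore (21) holds on every $J_i$ for the coefficient $b_0+\beta$. Any interval $(T_0,T_1)$ contains some $J_i$. The energy estimate and (21) then give $\|p(T_1)\|\le C\|\mathcal Op\|_{L^2(T_0,T_1)}$. Reversing time gives (4). ∎

## 3 Null controllability problem

Let $y$ solve (1) with the flux $\sum_if_i(t)\theta_i(x)$, and let $\varphi$ solve (2). Then

$$
\int_\Omega y(T_1)\varphi(T_1)\,dx-\int_\Omega y_0\,\varphi(T_0)\,dx=\sum_{i=1}^q\int_{T_0}^{T_1}f_i(t)\int_\Gamma\theta_i\varphi\,d\sigma\,dt.
$$

By the usual duality argument, null controllability is equivalent to the inequality

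$$
\|\varphi(T_0)\|\le C\sum_{i=1}^q\Big\|\int_\Gamma\theta_i\varphi\,d\sigma\Big\|_{L^2(T_0,T_1)}.\tag{22}
$$

For $q=1$ and $\theta_1=1_\gamma$ this is (4). Hence Theorem 2(i) follows from Theorem 1.

### 3.1 The case $s\le n/2$

**Proof of Theorem 2(ii) and (iii).** Suppose that (22) holds on an interval of length $T$. Reverse and translate time so that this interval becomes $(T,2T)$. Put $\mathcal O_ip=\int_\Gamma\theta_ip\,d\sigma$. Then every solution of (5) on $(0,2T)$ satisfies

$$
\|p(2T)\|\le C_0\sum_{i=1}^q\|\mathcal O_ip\|_{L^2(T,2T)}.\tag{23}
$$

We apply Lemma 1 on $(0,2T)$ with $\bar T=2\max(1,T)$. Its constants are then independent of $T$ for $T\le1$, and independent of the position of the interval.

**Step 1: slowly decaying solutions.** Let $X_\lambda$ be the span of the Dirichlet eigenfunctions with eigenvalue at most $\lambda$. By Weyl's law, $\dim X_\lambda\ge c\lambda^{n/2}$ for large $\lambda$. By Lemma 1(b),

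$$
\|p(2T)\|\ge e^{-C_1\lambda T}\|u\|\qquad\text{for }u\in X_\lambda.\tag{24}
$$

**Step 2: solutions with a small output.** Put $m=\lceil2C_1\lambda T\rceil$ and $N=\lceil eKm^{s-1}\rceil$. Divide $(T,2T)$ into $N$ equal intervals. Require that, on each of them, every $\mathcal O_ip$ be orthogonal to the polynomials of degree less than $m$. This imposes

$$
qmN\le C_2\,q\,(\lambda T)^s
$$

linear conditions on $u$, provided $\lambda T\ge1$.

If $s<n/2$, this number is less than $\dim X_\lambda$ for all large $\lambda$. If $s=n/2$, the same is true when $T\le T_*$, where $T_*\le1$ is chosen so that $C_2qT_*^{n/2}<c$. In both cases some $u\in X_\lambda$ with $\|u\|=1$ satisfies all the conditions.

On an interval of length $T/N$, Taylor's formula bounds the $L^2$ distance from a function $v$ to the polynomials of degree less than $m$ by $(T/N)^m\|v^{(m)}\|_{L^2}/m!$. For $v=\mathcal O_ip$, this distance equals the norm of $v$. Summing over the intervals and using Lemma 1(a), we get

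$$
\|\mathcal O_ip\|_{L^2(T,2T)}\le\frac{(T/N)^m}{m!}\|\partial_t^m\mathcal O_ip\|_{L^2(T,2T)}\le C\Big(\frac{Km^{s-1}}{N}\Big)^m\le Ce^{-2C_1\lambda T}.
$$

As $\lambda\to\infty$, this contradicts (23) and (24). ∎

Corollary 1 follows. For $s>n/2$, take $b_0=0$ in Theorem 2(i). For $s\le n/2$, use parts (ii) and (iii).

## 4 Conclusions and further problems

A suitable fluctuation of the Fourier coefficient lets one scalar input control the heat equation in any dimension. The fluctuation can be smooth and arbitrarily small, but small-time controllability requires its Gevrey order in time to exceed $n/2$.

We have not settled the critical order in large time. Theorem 2(iii) gives a positive lower bound for the control time when $s=n/2$. We do not know whether some coefficient in $\mathcal G^{n/2}$ makes that time finite.

The perturbation in Theorem 1 is chosen at random, block by block, and the control is computed with knowledge of it. We do not claim that a prescribed or a generic coefficient has the same property. It would be useful to find an explicit example with a uniform bound on the cost over short intervals. Such a bound would be a natural first step towards the semilinear equation of [19] with a scalar control.

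## A Appendix: proof of Lemma 1

Let $A(t):H^1(\Omega)\to H^1(\Omega)'$ be given by

$$
\langle A(t)v,w\rangle=\int_\Omega\nabla v\cdot\nabla w\,dx+\int_\Gamma b(t)vw\,d\sigma.
$$

By the trace inequality, there is $\omega=\omega(\Omega,R)\ge0$ such that

$$
\mathfrak a(t;v):=\langle A(t)v,v\rangle+\omega\|v\|^2\ge\tfrac12\|v\|_{H^1}^2.
$$

We compute with Galerkin approximations, taking spaces that contain the datum in (b). They converge in $L^2(\Omega)$ at each time and weakly in $L^2(0,T;H^1(\Omega))$, so the estimates pass to the limit.

**(a)** Put $v_m=t^m\partial_t^mp$. Differentiate $p'+Ap=0$ first $m$ times and then $m-1$ times. For $m\ge1$ we get $v_m(0)=0$ and

$$
v_m'+Av_m=-\sum_{i=1}^m\binom mi t^iA^{(i)}v_{m-i}-m\sum_{i=0}^{m-1}\binom{m-1}it^iA^{(i)}v_{m-1-i}.
$$

Let $a_m=\|v_m\|_{L^2(0,T;H^1)}/m!^s$ and $R_1=\max(1,R\bar T)$. We have $\|t^iA^{(i)}\|\le CR_1^i\,i!^s$. Moreover $\binom mi i!^s(m-i)!^s\le m!^s$ and $m(m-1)!^s\le m!^s$. The energy estimate therefore gives

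$$
a_m\le C\sum_{i=1}^mR_1^ia_{m-i}.
$$

By induction, $a_m\le((C+1)R_1)^ma_0$. Since $a_0\le C\|u\|$, this proves (a).

**(b)** Let $u\neq0$, $v=e^{-\omega t}p$ and $Q=\mathfrak a(t;v)/\|v\|^2$. Then

$$
\mathfrak a(t;v)=-(v',v),\qquad \frac d{dt}\mathfrak a(t;v)=\int_\Gamma b_tv^2\,d\sigma-2\|v'\|^2.
$$

By the Cauchy–Schwarz inequality,

$$
Q'=\frac{\int_\Gamma b_tv^2\,d\sigma}{\|v\|^2}-2\,\frac{\|v'\|^2\|v\|^2-(v',v)^2}{\|v\|^4}\le CQ.
$$

Since $Q(0)\le\lambda+\omega$, we get $Q\le C\lambda$ on $[0,T]$. The claim follows from $(\log\|v\|)'=-Q$.

**(c)** By the min-max principle and Weyl's law for the Neumann Laplacian, the trace of the form $\langle A(t)v,v\rangle$ on any $N$-dimensional subspace of $H^1(\Omega)$, taken with the $L^2$ scalar product, is at least $cN^{1+2/n}-CN$.

By Liouville's formula, the logarithmic derivative of the volume spanned by $N$ solutions is minus that trace on their span. Hence the product of the first $N$ singular values of $u\mapsto p(T)$ is at most $\exp\big(-T(cN^{1+2/n}-CN)\big)$. The $N$-th singular value is then at most $\exp\big(-T(cN^{2/n}-C)\big)$. This is at most $e^{-\Lambda}$ once $N\ge C'(\Lambda/T)^{n/2}$. ∎

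## References

[1] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.* 16 (2014), 2433–2475.

[2] S. A. Avdonin, S. A. Ivanov, *Families of Exponentials*, Cambridge University Press, 1995.

[3] C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973), 10–25.

[4] V. Boulard, Generic non-vanishing of Dirichlet eigenfunction averages and absence of symmetries, arXiv:2606.11787.

[5] C. Castro, E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, *SIAM J. Control Optim.* 43 (2004/05), 1400–1434.

[6] Y. Chitour, J.-M. Coron, M. Garavello, On conditions that prevent steady-state controllability of certain linear partial differential equations, *Discrete Contin. Dyn. Syst.* 14 (2006), 643–672.

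[7] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971), 272–292.

[8] E. Fernández-Cara, M. González-Burgos, S. Guerrero, J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, *ESAIM Control Optim. Calc. Var.* 12 (2006), 442–465.

[9] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[10] M. Heymann, Comments on "On pole assignment in multi-input controllable linear systems", *IEEE Trans. Automat. Control* 13 (1968), 748–749.

[11] A. Khapalov, $L^\infty$-exact observability of the heat equation with scanning pointwise sensor, *SIAM J. Control Optim.* 32 (1994), 1037–1051.

[12] H. Koch, A. Rüland, M. Salo, On instability mechanisms for inverse problems, *Ars Inveniendi Analytica* (2021), Paper No. 7.

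[13] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[14] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. III, Springer, 1973.

[15] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010), 1465–1485.

[16] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.* 62 (2009), 1707–1739.

[17] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, 1997.

[18] S. Vessella, A continuous dependence result in the analytic continuation problem, *Forum Math.* 11 (1999), 695–703.

[19] J. A. Villa, Carleman inequalities for the heat equation with Fourier boundary conditions: applications to null controllability problems, arXiv:2602.15300.
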